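# Boundary detection for the discretely sampled stochastic heat equation driven by space-only noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic heat equation with diffusivity $\theta$ and additive space-only white noise is measured without error at $n$ points of a fixed window, up to time $T$. We ask whether the data reveal that the equation is posed on a bounded interval rather than on the line. We prove that there is a sharp horizon at distance $\sqrt{8\theta Tn}$ from the window, and we locate it up to an additive error that tends to zero. No sampling strategy, even an adaptive one, detects a boundary beyond the horizon, while a single sensor detects a distant boundary inside it. We also find the horizon of uniform space-time grids. The main tool is a sharp extrapolation inequality for sums of Gaussians with unequal centers and variances.

**Keywords:** SPDEs, space-only noise, discrete sampling, adaptive design, Sturm's theorem, weighted polynomials.

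**MSC2020:** Primary 60H15; Secondary 62M07, 41A17.

## 1. Introduction

Statistical inference for stochastic partial differential equations (SPDEs) is mostly concerned with the coefficients of the equation. See the survey [4] and, for discrete observations, [2, 5, 10]. The domain is usually taken as known. In this paper it is the unknown. We consider

$$
\frac{\partial u}{\partial t}=\theta\frac{\partial^2u}{\partial x^2}+\sigma\dot W(x),\quad t>0,\ x\in G,\qquad u(0,x)=0, \tag{1.1}
$$

where $\theta>0$ and $\sigma\ne0$ are known and $\dot W$ is Gaussian white noise in space. Either $G=\mathbb R$, or $G$ is a bounded interval with Dirichlet boundary conditions. The solution is sampled in $(0,T]\times[A,B]$, where $[A,B]\subset G$. For bounded $G$, we denote by $\rho$ the distance from $[A,B]$ to $\partial G$.

The statistical study of (1.1) began with Cialenco, Kim and Lototsky [7]. Cialenco and Kim [6] constructed power-variation estimators from grid data. They observed that the same estimators serve on the line and on an interval, and that more sampling times do not improve them. This suggests a question: *can the data tell the two domains apart, and how far can $n$ measurements see?*

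Two effects compete. The influence of the boundary on one measurement is at most of order $e^{-c\rho^2}$. On the other hand, the noise does not depend on time, so $u(t_2,\cdot)-u(t_1,\cdot)$ is analytic and can be continued from the window to the boundary.

That exact samples of an analytic Gaussian field are informative far from the sampling points is well known for the Gaussian covariance kernel [12, 16]. The visibility of a Dirichlet boundary has also been considered in cosmology [17]. We know of no earlier work on the question above for SPDEs.

The **main contributions** are the following. **First**, in Section 2 we prove a sharp extrapolation inequality for arbitrary linear combinations of $n$ heat kernels. **Second**, in Section 3.1 we show that no strategy with $n$ measurements detects a boundary beyond $\sqrt{8\theta Tn}+n^{-1/6+\varepsilon}$. **Third**, in Section 3.2 we show that one sensor detects a distant boundary up to $\sqrt{8\theta Tn}-n^{-1/6+\varepsilon}$. The number of measurements needed is therefore

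$$
\frac{\rho^2}{8\theta T}+O(\rho^{2/3+\varepsilon}).
$$

**Fourth**, in Section 3.3 we treat the grid of [6], with $N+1$ points in space and $M$ equally spaced times. For $M=1$ the horizon stays bounded as $N\to\infty$. For $M\ge2$ it is asymptotic to $2\sqrt{\theta N(t_1+\dots+t_{M-1})}$.

The proofs rest on Sturm's count of the zeros of solutions of the heat equation [1, 15]. Kalai, Moitra and Valiant [11] used the heat flow to show that a combination of $n$ Gaussians with distinct variances has at most $2n-2$ zeros. Closest in technique is the preprint [18], which bounds the number of reversals of a boundary flux by $2n-2$ in order to control Gaussian sums away from their centers. The step that we believe to be new is a dual count with mirrored nodes. It reduces the problem to an exponential sum with only $n$ nodes, and this gives the exact constant.

We also use classical results and methods for weighted polynomials [9, 14] and exponential sums [3], and the idea of the flat limit in kernel interpolation [8]. The longer proofs are collected in the appendix.

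## 2. Analytical properties of the sampling kernels

Rescaling $t$ by $T$, $x$ by $\sqrt{\theta T}$, and $u$ by a constant reduces (1.1) to the case

$$\theta=\sigma=T=1.$$

We use this normalization everywhere except in the statements of the theorems of Section 3 and the comments on them. We write $\|\cdot\|$ for the $L^2$ norm, $\langle y\rangle=1+|y|$, $\widehat f(\omega)=\int e^{-i\omega y}f(y)\,dy$, and $W(f)=\int f\,dW$. The positive constants $C,c$ may change from line to line.

For $0<t\le1$, put

$$
P_t(y)=(4\pi t)^{-1/2}e^{-y^2/4t},\qquad K_t=\int_0^tP_s\,ds .
$$

Then

$$
K_t''=P_t-\delta_0,\qquad \widehat K_t(\omega)=\frac{1-e^{-t\omega^2}}{\omega^2},\qquad 0\le K_t(y)\le e^{-y^2/4}. \tag{2.1}
$$

By the method of images, the mild solution of (1.1) is

$$
u(t,x)=W\big(\mathcal R_GK_t(\cdot-x)\big). \tag{2.2}
$$

Here $\mathcal R_{\mathbb R}$ is the identity and, for $G=(l,r)$,

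$$
\mathcal R_Gf(y)=1_G(y)\sum_{m\in\mathbb Z}\big[f(y+2m|G|)-f(2r-y+2m|G|)\big].
$$

This sum uses each cell $G+m|G|$ exactly once. Let $d_G$ be the distance to $G$. If $|G|\ge1$, then $1+d_G\ge|m|$ on the $m$-th cell, and the Cauchy–Schwarz inequality gives

$$
\|\mathcal R_Gf-f\|\le C\|(1+d_G)f\|_{L^2(\mathbb R\setminus G)}, \tag{2.3}
$$

with an absolute constant. In particular, $\|\mathcal R_Gf\|\le C\|\langle y\rangle f\|$ when $0\in G$.

The following lemma is the basis of this section.

**Lemma 2.1.** *Let $0<t_1<\dots<t_n\le1$, let $x_1,\dots,x_n<0$, and let $\xi_1<\dots<\xi_{2n}$. There are numbers $\alpha_k$ with $(-1)^k\alpha_k>0$ such that*

$$
H(t,x)=\sum_{k=1}^{2n}\alpha_kP_t(x-\xi_k)
$$

*vanishes at every $(t_j,x_j)$, and such that, if $\xi_n\ge0$, the function $H(\cdot,0)$ has at least $n$ distinct zeros in $(0,1]$.*

*Proof.* See Appendix A.1. ∎

For $g=\sum_{j=1}^nc_jP_{t_j}(\cdot-x_j)$, the lemma gives

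$$
\sum_k\alpha_kg(\xi_k)=\sum_jc_jH(t_j,x_j)=0. \tag{2.4}
$$

Hence $g$ cannot alternate strictly on $2n$ points. It therefore has at most $2n-2$ sign changes, as is known from [11]. The last assertion of the lemma turns (2.4) into a quantitative statement.

**Theorem 2.2.** *Let $g=\sum_{j=1}^nc_jP_{t_j}(\cdot-x_j)$, where $c_j\in\mathbb R$, $0<t_j\le1$ and $x_j\le0$. For all $0\le\eta_1<\dots<\eta_n<y$,*

$$
|g(y)|\le\sum_{i=1}^n|L_i(y)|\max\{|g(\eta_i)|,|g(-\eta_i)|\}, \tag{2.5}
$$

*where*

$$
L_i(y)=e^{-(y^2-\eta_i^2)/4}\prod_{k\ne i}\frac{y^2-\eta_k^2}{\eta_i^2-\eta_k^2}.
$$

*Proof.* By continuity we may assume that the $t_j$ are distinct and the $x_j$ are negative. Apply Lemma 2.1 to the $2n$ nodes

$$
-\eta_n<\dots<-\eta_2<\eta_1<\eta_2<\dots<\eta_n<y,
$$

and normalize so that $\alpha_{2n}=1$. With $\lambda=1/(4t)$,

$$
\sqrt{4\pi t}\,H(t,0)=e^{-\lambda y^2}+\sum_{i=1}^nb_ie^{-\lambda\eta_i^2}=:F(\lambda),
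$$

where $b_1=\alpha_n$ and $b_i=\alpha_{n+i-1}+\alpha_{n-i+1}$ for $i\ge2$. These two indices have the same parity, so there is no cancellation: $|b_i|=|\alpha_{n+i-1}|+|\alpha_{n-i+1}|$. By (2.4), it suffices to show that $|b_i|\le|L_i(y)|$.

The function $F$ has at least $n$ distinct zeros in $[1/4,\infty)$. By Rolle's theorem, each operator $\partial_\lambda+\eta_k^2$ lowers the number of such zeros by at most one. Thus $\prod_{k\ne i}(\partial_\lambda+\eta_k^2)F$, which has only two terms, vanishes at some $\bar\lambda\ge1/4$. This gives

$$
|b_i|=e^{-\bar\lambda(y^2-\eta_i^2)}\prod_{k\ne i}\frac{y^2-\eta_k^2}{|\eta_i^2-\eta_k^2|}\le|L_i(y)|. \qquad∎
$$

**Remark 2.3.** None of the coefficients in (2.5) can be lowered. If all $x_j=0$ and the distinct times $t_j$ tend to $1$, the span of the kernels tends to $\{q(y^2)e^{-y^2/4}:\deg q<n\}$. This space contains $L_i$, for which (2.5) is an equality.

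We now pass from $P_t$ to $K_t$, and from point values to the $L^2$ norm. Put $h_n=\sqrt{8n}$.

**Theorem 2.4.** *Let $f=\sum_{j=1}^nc_jK_{t_j}(\cdot-x_j)$, where $c_j\in\mathbb R$, $0<t_j\le1$ and $x_j\le0$. With an absolute constant $C$,*

$$
|f(h_n+s)|\le Cn^6\exp\big(-\tfrac34n^{1/4}s^{3/2}\big)\|f\|,\qquad s\ge0 .
$$

*Proof.* Assume again that the $t_j$ are distinct and the $x_j$ are negative. Let $g=\sum_jc_jP_{t_j}(\cdot-x_j)$. By (2.1), $f''=g$ away from the points $x_j$.

Split $[0,h_n]$ into equal intervals of length between $c_0/(2n)$ and $c_0/n$, where $c_0\le1$ is a small absolute constant. There are at least $n$ of them. Since $g$ has at most $2n-2$ sign changes, each contains an open interval $I$ of length at least $c_0/(6n^2)$ such that neither $I$ nor $-I$ contains a sign change of $g$ or a point $x_j$.

Take a smooth probability density $\phi$ supported in $I$ with $\|\phi''\|\le Cn^5$. For either sign,

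$$
\int|g(\pm\eta)|\phi(\eta)\,d\eta=\Big|\int f(\pm\eta)\phi''(\eta)\,d\eta\Big|\le Cn^5\|f\|.
$$

So we can select a point $\eta\in I$ with

$$
|g(\eta)|+|g(-\eta)|\le Cn^5\|f\|. \tag{2.6}
$$

Let $\Gamma$ be the set of selected points. Choose $\eta_1<\dots<\eta_n$ in $\Gamma$ to maximize

$$\prod_{i<k}(\eta_k^2-\eta_i^2)\prod_ie^{-\eta_i^2/4}.$$

Replacing $\eta_i$ by $\eta$ multiplies the modulus of this product by $|L_i(\eta)|$. Hence $|L_i|\le1$ on $\Gamma$.

By Theorem A.4, the even function $|L_i|$ attains its maximum on $[0,h_n]$, and

$$\|L_i\|_\infty\le1+C_0\sqrt n\,\frac{c_0}{n}\|L_i\|_\infty .$$

For small $c_0$ we obtain $\|L_i\|_\infty\le2$. Moreover,

$$
\frac12\int_{h_n}^{h_n+s}\sqrt{z^2-h_n^2}\,dz\ge\frac{\sqrt{2h_n}}3s^{3/2}\ge\frac34n^{1/4}s^{3/2}.
$$

Theorem A.4, (2.5) and (2.6) now give the asserted bound with $g(h_n+s)$ in place of $f(h_n+s)$. Finally, $f(y)=\int_0^\infty v\,g(y+v)\,dv$ for $y>0$, and $(s+v)^{3/2}\ge s^{3/2}+v^{3/2}$. Integrating in $v$ completes the proof. ∎

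## 3. Statistical analysis

A *strategy of size $n$* selects distinct points $(t_j,x_j)\in(0,T]\times[A,B]$, $j=1,\dots,n$, and reads the values $u(t_j,x_j)$. Each point is a measurable function of the earlier readings and of an independent random seed. The times need not increase. The resulting set of points is the *design*.

Let $\mathbb P_G$ be the law of the seed and the readings, and put

$$
D(G)=d_{TV}(\mathbb P_G,\mathbb P_{\mathbb R}).
$$

Thus $1-D(G)$ is the smallest sum of the two error probabilities of a test of $\mathbb R$ against $G$.

For a given design, let $V$ be the span of the kernels $K_{t_j}(\cdot-x_j)$. They are linearly independent, because their second derivatives on $(B,\infty)$ are distinct Gaussians. By (2.2), the linear combinations of the readings of a deterministic design are the variables $W(\mathcal R_Gf)$, $f\in V$.

### 3.1. Arbitrary sampling strategies

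**Lemma 3.1.** *Suppose that $\|\mathcal R_Gf-f\|\le\delta\|f\|$ for all $f\in V$ and all designs that a strategy of size $n$ can produce. Then $D(G)\le4n\delta$.*

*Proof.* We may assume that $\delta\le1/2$ and condition on the seed. For each fixed design, the covariance matrices of the readings satisfy

$$
(1-\delta)^2\Sigma_{\mathbb R}\le\Sigma_G\le(1+\delta)^2\Sigma_{\mathbb R}.
$$

Given the first $j-1$ readings, the first $j$ points are determined, and the $j$-th reading has the same conditional law as for that fixed design. This has two consequences. First, the density $p_G(v)$ of the readings is the centered Gaussian density with covariance $\Sigma_G$, taken at the design that $v$ produces, and likewise for $p_{\mathbb R}$. Second, under $\mathbb P_{\mathbb R}$ the standardized innovations are independent standard normal variables. Their sum of squares is $\chi=v^\top\Sigma_{\mathbb R}^{-1}v$, so $\mathbb E_{\mathbb R}\chi=n$.

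It follows that

$$
\log\frac{p_{\mathbb R}}{p_G}\le n\log(1+\delta)+\frac{(1-\delta)^{-2}-1}2\,\chi\le n\delta+3\delta\chi .
$$

Therefore $D(G)=\mathbb E_{\mathbb R}(1-p_G/p_{\mathbb R})_+\le\mathbb E_{\mathbb R}(n\delta+3\delta\chi)=4n\delta$. ∎

**Theorem 3.2.** *Let $\rho\ge\sqrt{8\theta Tn}+s\sqrt{\theta T}$ with $s\ge0$. For every strategy of size $n$,*

$$
D(G)\le Cn^7\exp\big(-\tfrac34n^{1/4}s^{3/2}\big),
$$

*where $C$ is an absolute constant.*

*Proof.* Apply Theorem 2.4 with the origin at $B$ and, after a reflection, at $A$. For every design, every $f\in V$ and every $y\notin G$,

$$
|f(y)|\le Cn^6\exp\big(-\tfrac34n^{1/4}s^{3/2}-\tfrac34d_G(y)^{3/2}\big)\|f\|.
$$

The result follows from (2.3) and Lemma 3.1. ∎

### 3.2. Discrete observations at one point

We now construct tests. After a translation and possibly a reflection, we may assume that

$$
B=0,\qquad G=(l,r),\qquad r=\rho,\qquad l\le-r. \tag{3.1}
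$$

A sensor at the origin sees only the even part of the noise, so we use even test functions. Fix a nonnegative $\varphi\in C_c^\infty(0,1)$ with $\|\varphi\|=1/2$, and put

$$
\psi_k(y)=r^{1/6}\varphi\Big(r^{1/3}\big||y|-r\big|-k\Big),\qquad k\ge1 .
$$

For fixed $q$ and large $r$, the functions $\psi_1,\dots,\psi_q$ are smooth, have disjoint supports and have norm one.

**Lemma 3.3.** *Assume (3.1), and let $r\to\infty$ along a sequence of deterministic designs. Suppose that for each fixed $k$ there are $f_k\in V$ with*

$$\|f_k-\psi_k\|+\|\mathcal R_G(f_k-\psi_k)\|\to0.$$

*Then $D(G)\to1$.*

*Proof.* Fix $q$, and let $\mathcal R$ be the operator in (2.2) for the true domain. The statistic $\widehat\Theta=q^{-1}\sum_{k\le q}W(\mathcal Rf_k)^2$ is the same function of the readings under both hypotheses. Under both, it differs from $\Theta=q^{-1}\sum_{k\le q}W(\mathcal R\psi_k)^2$ by a term that tends to zero in probability. On the line, $\Theta$ has mean $1$ and variance $2/q$.

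On $G$, split $\psi_k=\psi_k^++\psi_k^-$ according to the sign of $y$. The function $\psi_k^+$ is even about $r$, so $\mathcal R_G\psi_k^+=0$. Hence

$$
\mathcal R_G\psi_k(y)=1_G(y)\big[\psi_k^-(y)-\psi_k^-(2l-y)\big].
$$

Since $\psi_k^-\ge0$, we have $\|\mathcal R_G\psi_k\|^2\le\|\psi_k^-\|^2=1/2$. Also,

$$\Big\|\mathcal R_G\sum_kc_k\psi_k\Big\|^2\le2\Big\|\sum_kc_k\psi_k^-\Big\|^2=\sum_kc_k^2 .$$

So on $G$ the variable $\Theta$ has mean at most $1/2$ and variance at most $2/q$.

By Chebyshev's inequality, the test that chooses $G$ when $\widehat\Theta<3/4$ has both error probabilities at most $128/q+o(1)$. Since $q$ is arbitrary, $D(G)\to1$. ∎

Let $\Lambda$ be a finite multiset of positive numbers. Denote by $\mathcal E_\Lambda\subset L^2(0,\infty)$ the span of the functions $w^pe^{-\lambda w}$, where $\lambda\in\Lambda$ and the integer $p\ge0$ is less than the multiplicity of $\lambda$. Put $S(\Lambda)=2\sum_{\lambda\in\Lambda}1/\lambda$. We write $O(r^{-\infty})$ for a quantity that is $O(r^{-p})$ for every $p$.

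**Proposition 3.4.** *Fix $k\ge1$ and $\varepsilon\in(0,1)$. If $\Lambda\subset[1/4,\infty)$ and $S(\Lambda)\ge r^2+r^{2/3+\varepsilon}$, then there is $F\in\mathcal E_\Lambda$ such that $g(y)=F(y^2)$ satisfies*

$$
\|\langle y\rangle^4(\psi_k''-g)\|=O(r^{-\infty}),
$$

*uniformly in $\Lambda$.*

*Proof.* See Appendix A.2.1. ∎

**Theorem 3.5.** *Let $u$ be read at distinct times $t_1,\dots,t_n\in(0,T]$, at the endpoint of $[A,B]$ nearest to $\partial G$. If $\rho\to\infty$ and, for a fixed $\varepsilon>0$,*

$$
8\theta(t_1+\dots+t_n)\ge\rho^2+\rho^{2/3+\varepsilon},
$$

*then $D(G)\to1$.*

*Proof.* The hypothesis survives the normalization if we decrease $\varepsilon$. Assume (3.1) and take $\Lambda=\{1/(4t_j)\}$, so that $S(\Lambda)=8\sum_jt_j$. The function $g$ of Proposition 3.4 has the form $\sum_jc_jP_{t_j}$. Put $f_k=\sum_jc_jK_{t_j}\in V$.

On $(0,\infty)$ we have $(\psi_k-f_k)''=\psi_k''-g$. Hence, for $y>0$,

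$$
|\psi_k(y)-f_k(y)|\le\int_y^\infty z\,|\psi_k''(z)-g(z)|\,dz\le\langle y\rangle^{-5/2}\,O(r^{-\infty}).
$$

Both functions are even, so $\|\langle y\rangle(\psi_k-f_k)\|\to0$. Now apply (2.3) and Lemma 3.3. ∎

Combining the two bounds gives the main result.

**Theorem 3.6.** *Fix $\varepsilon\in(0,1/6)$.*

*(i) If $n\to\infty$ and $\rho\ge\sqrt{8\theta Tn}+n^{-1/6+\varepsilon}$, then $D(G)\to0$, uniformly over all strategies of size $n$.*

*(ii) If $\rho\to\infty$ and $\rho\le\sqrt{8\theta Tn}-n^{-1/6+\varepsilon}$, then $D(G)\to1$ for the sensor of Theorem 3.5, read at any $n$ distinct times in $[T-T/n,T]$.*

*(iii) As $\rho\to\infty$, the least size of a strategy with $D(G)\ge1/2$ is $\rho^2/(8\theta T)+O(\rho^{2/3+\varepsilon})$.*

*Proof.* Part (i) follows from Theorem 3.2. In (ii), for large $n$,

$$
8\sum_jt_j-\rho^2\ge h_n(h_n-\rho)-8\ge cn^{1/3+\varepsilon}\ge\rho^{2/3+\varepsilon},
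$$

so Theorem 3.5 applies. Additional readings cannot decrease $D(G)$. Hence (iii) follows from (i) and (ii), used with $\varepsilon/3$ in place of $\varepsilon$. ∎

### 3.3. The case of a uniform grid

Fix equally spaced times $0<t_1<\dots<t_M=T$. As in [6], let $\Upsilon_{N,M}$ consist of the points $(t_j,x_i)$, where $x_i=A+i(B-A)/N$ and $0\le i\le N$. Put

$$
\rho_N=2\sqrt{\theta N(t_1+\dots+t_{M-1})}.
$$

**Theorem 3.7.** *Let $u$ be observed on $\Upsilon_{N,M}$, and fix $\varepsilon\in(0,1)$. The following statements hold, with constants that do not depend on $N$ or $G$.*

*(i) If $M=1$, then $D(G)\le Ce^{-c\rho^2}$.*

*(ii) If $M\ge2$ and $\rho\ge(1+\varepsilon)\rho_N$, then $D(G)\le Ce^{-cN}$.*

*(iii) If $M\ge2$, $\rho\to\infty$ and $\rho\le(1-\varepsilon)\rho_N$, then $D(G)\to1$.*

*Proof.* See Appendix A.2.2. ∎

Only $M-1$ times enter $\rho_N$, because one snapshot is spent on removing the rough part of the solution. For $t_j=jT/M$ we get $\rho_N^2=2\theta TN(M-1)$. Thus this grid sees less than half as far as the best design of the same size.

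## 4. Concluding remarks

Heat propagates at infinite speed, but the information in $n$ exact measurements of (1.1) has a finite and sharply defined range. This is not special to boundaries. By Theorem 2.4, every $f\in V$ has negligible relative mass beyond the horizon. So for $\phi$ supported there, conditioning on the readings leaves the variance of $W(\phi)$ asymptotically unchanged.

Theorem 3.2 remains valid when the parameters are unknown or the readings are noisy, since both changes make testing harder. The tests of Sections 3.2 and 3.3, in contrast, use the known parameters and rely on cancellations between exact readings. We make no claim about their stability under measurement error.

We have confined the transition to a window of width $n^{-1/6+\varepsilon}$, but have not determined the behavior inside it. We expect a nondegenerate limit on the scale $n^{-1/6}$, described by the Airy kernel. Grids with unequal time steps remain open. So does the problem in higher dimensions, where Sturm's theorem is not available.

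## A. Appendix

### A.1. Proof of Lemma 2.1

Impose on $\alpha\in\mathbb R^{2n}$ the $2n-1$ linear conditions

$$
H(t_j,x_j)=0\quad(j\le n),\qquad H_x(t_j,x_j)=0\quad(j<n),
$$

and take a nonzero solution. Let $Z(t)$ be the number of real zeros of $H(t,\cdot)$, counted with multiplicity.

Up to a positive factor, $H(t,x)$ equals $\sum_k\alpha_ke^{-\xi_k^2/4t}e^{x\xi_k/2t}$. By Descartes' rule for exponential sums [13, Part V], $Z(t)$ is at most the number of sign changes of $\alpha$, which is at most $2n-1$. The extreme nonzero terms dominate as $x\to\pm\infty$. So the zeros stay bounded when $t$ ranges over a compact subset of $(0,\infty)$.

By Theorem A.3, $Z$ is therefore left-continuous and nonincreasing, and every multiple zero lowers it by at least two. For $t\le t_1$ we get

$$
2n-1\ge Z(t)\ge2(n-1)+Z(t_n)\ge2n-1 .
$$

Equality holds throughout, which has three consequences:

- The vector $\alpha$ has $2n-1$ sign changes. After changing its sign if necessary, $(-1)^k\alpha_k>0$.
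- The only multiple zeros with $t\le t_n$ are the points $(t_j,x_j)$, $j<n$. In particular, all zeros with $x\ge0$ and $t\le t_n$ are simple.
- The only zero of $H(t_n,\cdot)$ is $x_n<0$.

Now let $\xi_n\ge0$, and let $Z_+(t)$ be the number of zeros of $H(t,\cdot)$ in $(0,\infty)$. For small $t$, the value $H(t,\xi_k)$ has the sign of $\alpha_k$. Each of the $n$ gaps between $\xi_n,\dots,\xi_{2n}$ then contains a zero, so $Z_+(t)\ge n$. On the other hand, $Z_+(t_n)=0$.

Let $t\le t_n$. By the implicit function theorem, $Z_+$ is constant near $t$ if $H(t,0)\ne0$, and it takes at most two consecutive values near $t$ if $H(t,0)=0$. Hence $H(\cdot,0)$ has at least $n$ distinct zeros in $(0,t_n)$. ∎

### A.2. Proofs of results from Section 3

For a multiset $\Lambda$, put

$$
\beta(z)=\prod_{\lambda\in\Lambda}\frac{\lambda-z}{\lambda+z}.
$$

Let $\mathcal U$ be the unitary Fourier multiplier on $L^2(\mathbb R)$ with symbol $\beta(i\omega)$. A function in $L^2(0,\infty)$ is orthogonal to $\mathcal E_\Lambda$ exactly when its Laplace transform vanishes on $\Lambda$, with multiplicities. By the Paley–Wiener theorem, this gives the classical identity

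$$
L^2(0,\infty)\ominus\mathcal E_\Lambda=\mathcal U\,L^2(0,\infty). \tag{A.1}
$$

#### A.2.1. Proof of Proposition 3.4

Deleting an element of $\Lambda$ shrinks $\mathcal E_\Lambda$ and lowers $S=S(\Lambda)$ by at most $8$. So for large $r$ we may assume that

$$r^2+r^{2/3+\varepsilon}\le S\le2r^2.$$

Put $b=r^{2/3}$ and $\Psi(w)=\psi_k''(\sqrt w)\,1_{w>0}$. Then

$$
\Psi(w)=r^{5/6}\,\Psi_0\Big(\frac{w-r^2}b\Big),
$$

where $\Psi_0$ stays in a bounded subset of $C_c^\infty(\mathbb R)$ as $r\to\infty$. Indeed, $r^{1/3}(\sqrt{r^2+bv}-r)$ converges to $v/2$ locally uniformly, with all derivatives.

Let $F$ be the orthogonal projection of $\Psi$ onto $\mathcal E_\Lambda$, and let $E=\Psi-F$. By (A.1),

$$
E=\mathcal UQ_+,\qquad\text{where}\quad Q=\mathcal U^{-1}\Psi,\quad Q_+=Q\,1_{w>0}.
$$

We show that $\mathcal U^{-1}$ essentially shifts $\Psi$ to the left by $S$, so that $Q_+$ is negligible.

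We have $\beta(i\omega)=e^{-i\vartheta(\omega)}$, where $\vartheta(\omega)=2\sum_\lambda\arctan(\omega/\lambda)$. Since $\lambda\ge1/4$, we have $|\vartheta^{(p)}|\le C_pS$ for $p\ge1$. The function

$$\vartheta_0(\zeta)=\vartheta(\zeta/b)-S\zeta/b$$

vanishes at $0$ together with its first two derivatives. Since $S\le2b^3$, it also satisfies $|\vartheta_0^{(p)}|\le2C_p$ for $p\ge3$.

Hence the function $Q_0$ defined by $\widehat Q_0=e^{i\vartheta_0}\widehat\Psi_0$ stays in a bounded subset of the Schwartz space. Comparing Fourier transforms,

$$
Q(w)=r^{5/6}\,Q_0\Big(\frac{w+S-r^2}b\Big).
$$

Therefore $|Q(w)|+|Q'(w)|\le C_pr^{5/6}(r^\varepsilon+w/b)^{-p}$ for all $w\ge0$ and all $p$. It follows that

$$
\|(1+w^2)Q_+\|+\sup_\omega\,(1+|\omega|)|\widehat Q_+(\omega)|=O(r^{-\infty}).
$$

The symbol of $\mathcal U$ has modulus one, and its first two derivatives are $O(S^2)$. Plancherel's theorem gives $\|(1+w^2)E\|=O(r^{-\infty})$. The Hausdorff–Young inequality gives $\|E\|_{L^6}\le C\|\widehat Q_+\|_{L^{6/5}}=O(r^{-\infty})$. Finally, by Hölder's inequality on $(0,1)$,

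$$
\|\langle y\rangle^4(\psi_k''-g)\|^2=\int_0^\infty(1+\sqrt w)^8E(w)^2\frac{dw}{\sqrt w}\le C\|E\|_{L^6}^2+C\|w^2E\|^2 . \qquad∎
$$

#### A.2.2. Proof of Theorem 3.7

We need two lemmas. Fix distinct positive numbers $\lambda_1,\dots,\lambda_J$, and put $\varsigma=\sum_j1/\lambda_j$. Let $\mathcal F_m$ be the space of functions

$$
g(y)=\sum_{j\le J}\sum_{0\le p<m}a_{jp}\,y^pe^{-\lambda_jy^2},\qquad a_{jp}\in\mathbb C .
$$

**Lemma A.1.** *For each $\varepsilon>0$ there are $C,c$ such that, for all large $m$ and all $g\in\mathcal F_m$,*

$$
\text{(a)}\quad\|\langle y\rangle^2g\|_{L^2(y^2>(1+\varepsilon)\varsigma m)}\le Ce^{-cm}\|g\|,\qquad\text{(b)}\quad|a_{jp}|\le C^mm^{-p/2}\|g\|.
$$

*Proof.* Let $\Lambda$ contain each $\lambda_j$ with multiplicity $\lfloor m/2\rfloor+1$. Separating even and odd parts, write $g(y)=F_0(y^2)+y^{-1}F_1(y^2)$ with $F_0,F_1\in\mathcal E_\Lambda$. Then $\|F_i\|\le Y:=\|\langle y\rangle^2g\|$.

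Let $\mathcal LF_i$ be the Laplace transform of $F_i$. The rational function $\mathcal LF_i/\beta$ vanishes at infinity and has no poles in $\operatorname{Re}z\le0$. It therefore belongs to the Hardy space $H^2$ of the left half-plane, with norm $\sqrt{2\pi}\|F_i\|$.

For a small fixed $\gamma>0$, on the line $\operatorname{Re}z=-\gamma$ we have

$$
|\beta(z)|\le\prod_{\lambda\in\Lambda}\frac{\lambda+\gamma}{\lambda-\gamma}\le Ce^{\gamma(1+\varepsilon/2)\varsigma m}.
$$

By Plancherel's theorem, $\|e^{\gamma w}F_i\|\le Ce^{\gamma(1+\varepsilon/2)\varsigma m}Y$. So the left side of (a) is at most $Ce^{-cm}Y$. In turn, $Y\le Cm\|g\|+Ce^{-cm}Y$, whence $Y\le Cm\|g\|$ for large $m$. This proves (a).

On a small fixed circle around $-\lambda_j$, the $H^2$ bound gives $|\mathcal LF_i|\le C|\beta|Y\le C^m\|g\|$. The coefficient of $(z+\lambda_j)^{-q-1}$ in $\mathcal LF_i$ is $q!$ times the coefficient of $w^qe^{-\lambda_jw}$ in $F_i$. Cauchy's formula thus gives $q!\,|a_{jp}|\le C^m\|g\|$ with $q=\lceil p/2\rceil$. Since $1/q!\le e^mm^{-q}$, part (b) follows. ∎

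For $M\ge2$, we take $\lambda_j=1/(4t_j)$ for $j<M$, so that $\rho_N^2=\varsigma N$. The Fourier transform maps $\mathcal F_m$ onto the space of the same form with exponents $t_j$. Lemma A.1 therefore applies to Fourier transforms as well.

Let $\mathcal G_N$ be the space of functions $\sum_{j<M}P_{t_j}*\nu_j$, where the $\nu_j$ are signed measures on $\{x_0,\dots,x_N\}$.

**Lemma A.2.** *Fix $\varepsilon\in(0,1)$, let $N$ be large, and consider the inequality*

$$
\|\langle y\rangle(g-g^\flat)\|\le e^{-N}\|g^\flat\|. \tag{A.2}
$$

*(a) If $m=\lceil(1+\varepsilon)N\rceil$, then for every $g\in\mathcal G_N$ some $g^\flat\in\mathcal F_m$ satisfies (A.2).*

*(b) If $m=\lfloor(1-\varepsilon)N\rfloor$, then for every real $g^\flat\in\mathcal F_m$ some $g\in\mathcal G_N$ satisfies (A.2).*

*Proof.* With $\mu_{jp}=\int x^p\,d\nu_j$, Taylor's formula gives

$$
g=\sum_{j<M}\sum_{p\ge0}\frac{(-1)^p\mu_{jp}}{p!}P_{t_j}^{(p)}. \tag{A.3}
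$$

In case (a), let $g^\flat$ be the part of this sum with $p<m$. In case (b), choose the $\nu_j$ so that this part is the given $g^\flat$ and $\mu_{jp}=0$ for $m\le p\le N$. This is possible because the Vandermonde matrix is invertible.

Lemma A.1(b), applied to the Fourier transform of $g^\flat$, gives $|\mu_{jp}|\le C^mp!\,m^{-p/2}\|g^\flat\|$ for $p<m$. Hence in both cases

$$
\max_{p\le N}|\mu_{jp}|\le C^NN^{m'/2}\|g^\flat\|,\qquad m'=\min(m,N).
$$

Let $p>N$ and $R=\max(|A|,|B|)$. On the grid, $x^p$ equals its interpolating polynomial of degree at most $N$. By Newton's formula, the moduli of the coefficients of that polynomial have sum at most

$$\sum_i\binom piR^{p-i}(1+R)^i\le(1+2R)^p.$$

Thus $|\mu_{jp}|\le C^pN^{m'/2}\|g^\flat\|$. Plancherel's theorem gives $\|\langle y\rangle P_{t_j}^{(p)}\|/p!\le C^pp^{-p/2}$.

All nonzero terms of $g-g^\flat$ in (A.3) have $p\ge p_0:=\max(m,N+1)$, and $m'+\varepsilon N\le p_0\le2N+1$. Therefore

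$$
\|\langle y\rangle(g-g^\flat)\|\le N^{m'/2}\sum_{p\ge p_0}\Big(\frac C{\sqrt N}\Big)^p\|g^\flat\|\le C^NN^{-\varepsilon N/2}\|g^\flat\|,
$$

which implies (A.2) for large $N$. ∎

*Proof of Theorem 3.7(i).* We may assume that $\rho$ is large. Every $f\in V$ has the form $K_1*\nu$ with $\nu$ supported in $[A,B]$, and $\|\nu\|_{H^{-2}}\le C\|f\|$ by (2.1).

Let $\phi$ be a smooth cutoff that equals one on $[A,B]$ and vanishes outside $[A-1,B+1]$. If $y$ is at distance $v\ge2$ from $[A,B]$, then

$$
|f(y)|\le C\|\nu\|_{H^{-2}}\|\phi\,K_1(y-\cdot)\|_{H^2}\le Ce^{-cv^2}\|f\|,
$$

where $H^{\pm2}$ are the Sobolev spaces. For an orthonormal basis $(e_i)$ of $V$, this says that $\sum_ie_i(y)^2\le Ce^{-cv^2}$. By (2.3),

$$\sum_i\|\mathcal R_Ge_i-e_i\|^2\le Ce^{-c\rho^2}.$$

In this basis, the data have covariance $I$ on the line. On $G$ they have covariance $\Sigma$ with Hilbert–Schmidt distance $\|\Sigma-I\|_{HS}\le Ce^{-c\rho^2}$. When this distance is at most $1/2$, the Kullback–Leibler divergence $\frac12(\operatorname{tr}(\Sigma-I)-\log\det\Sigma)$ is at most $\|\Sigma-I\|_{HS}^2$. Pinsker's inequality gives the result. ∎

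For the remaining parts, assume (3.1) and let $\tau$ be the time step. Since $K_{t_{j+1}}-K_{t_j}=K_\tau*P_{t_j}$, the space $V$ consists of the functions

$$
f=K_{t_1}*\nu_0+K_\tau*g, \tag{A.4}
$$

where $g\in\mathcal G_N$ and $\nu_0$ is a signed measure on the grid. Convolution with $K_\tau$ is bounded for the norm $\|\langle y\rangle\,\cdot\,\|$.

*Proof of Theorem 3.7(ii).* We may assume that $N$ is large. Put $\varpi=2\pi N/(B-A)$. Apply Lemmas A.2(a) and A.1(a) with $\varepsilon/3$ in place of $\varepsilon$, the latter both to $g^\flat$ and to its Fourier transform. Since $\|g^\flat\|\le2\|g\|$ and $\varpi^2/N\to\infty$, we get

$$
\|\langle y\rangle g\|_{L^2(|y|>(1+\varepsilon/2)\rho_N)}+\|\widehat g\|_{L^2(|\omega|>\varpi)}\le Ce^{-cN}\|g\|. \tag{A.5}
$$

Next we bound the cancellation between the two terms of (A.4). Let $X$ be the $L^2$ norm of $\widehat\nu_0$ over an interval of length $\varpi$. By Parseval's identity, $X$ does not depend on the interval, and the total variation of $\nu_0$ is at most $CX$.

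By (2.1), both $\widehat K_{t_1}$ and $\widehat K_\tau$ are comparable to $(1+\omega^2)^{-1}$. Restricting $\widehat f$ first to $[\varpi,2\varpi]$ and then to $[-\varpi,\varpi]$, and using (A.5), we find

$$
X\le CN^2\big(\|f\|+e^{-cN}\|g\|\big),\qquad\|g\|\le CN^2\big(\|f\|+X\big).
$$

Hence $X+\|g\|\le CN^4\|f\|$.

Split $g$ into an inner and an outer part at $|y|=(1+\varepsilon/2)\rho_N$. The outer part is controlled by (A.5). The inner part and $\nu_0$ are supported at distance at least $\varepsilon\rho_N/2$ from the set $\{|y|\ge(1+\varepsilon)\rho_N\}$, which contains $\mathbb R\setminus G$. The Gaussian bound in (2.1) therefore yields

$$
\|\langle y\rangle f\|_{L^2(\mathbb R\setminus G)}\le Ce^{-cN}(X+\|g\|)\le Ce^{-cN}\|f\|.
$$

Now apply (2.3) and Lemma 3.1 with $n=M(N+1)$. ∎

*Proof of Theorem 3.7(iii).* Let $m=\lfloor(1-\varepsilon)N\rfloor$. Let $\Lambda$ contain each $1/(4t_j)$, $j<M$, with multiplicity $\lfloor m/2\rfloor$. For large $r=\rho$,

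$$
S(\Lambda)=(1-\varepsilon)\rho_N^2-O(1)\ge\frac{r^2}{1-\varepsilon}-O(1)\ge r^2+r .
$$

Proposition 3.4 gives a real $g^\flat\in\mathcal F_m$ with $\|\langle y\rangle(g^\flat-\psi_k'')\|\to0$. In particular, $\|g^\flat\|=O(r^{2/3})$. Since $N\ge cr^2$, Lemma A.2(b) gives $g\in\mathcal G_N$ with $\|\langle y\rangle(g-\psi_k'')\|\to0$.

Put $f_k=-K_\tau*g\in V$. By (2.1),

$$
f_k-\psi_k=-K_\tau*(g-\psi_k'')-P_\tau*\psi_k .
$$

The first term tends to zero in the norm $\|\langle y\rangle\,\cdot\,\|$. For the second, note that $d_G\le1$ on the support of $\psi_k$ for large $r$. Hence

$$
\|(1+d_G)(P_\tau*\psi_k)\|\le C\|\psi_k\|_{L^1}=O(r^{-1/6}).
$$

By (2.3), the hypothesis of Lemma 3.3 holds. ∎

### A.3. Auxiliary results

We state the two known results used in Section 2 and Appendix A.1.

**Theorem A.3** (Sturm [15]; see also [1]). *Let $H$ be a real analytic solution of $H_t=H_{xx}$ near $(t_0,x_0)$, and let $x_0$ be a zero of $H(t_0,\cdot)$ of finite multiplicity $m$. There is a neighborhood of $x_0$ in which, for all $t\ne t_0$ close to $t_0$, the zeros of $H(t,\cdot)$ are simple. Their number is $m$ if $t<t_0$, and $m\bmod2$ if $t>t_0$.*

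**Theorem A.4** (Mhaskar and Saff, see [14, Sections III.2 and IV.5]; Freud [9]). *Let $L(y)=p(y)e^{-y^2/4}$, where $p$ is a polynomial of degree at most $2n$, and let $h_n=\sqrt{8n}$. Then $\|L\|_\infty=\max_{|y|\le h_n}|L(y)|$, and*

$$
|L(y)|\le\|L\|_\infty\exp\Big(-\frac12\int_{h_n}^{|y|}\sqrt{z^2-h_n^2}\,dz\Big),\qquad|y|\ge h_n .
$$

*Moreover, $\|L'\|_\infty\le C_0\sqrt n\,\|L\|_\infty$, where $C_0$ is an absolute constant.*

## References

[1] S. Angenent. The zero set of a solution of a parabolic equation. *J. Reine Angew. Math.* 390 (1988), 79–96.

[2] M. Bibinger and M. Trabs. Volatility estimation for stochastic PDEs using high-frequency observations. *Stochastic Process. Appl.* 130 (2020), 3005–3052.

[3] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

[4] I. Cialenco. Statistical inference for SPDEs: an overview. *Stat. Inference Stoch. Process.* 21 (2018), 309–329.

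[5] I. Cialenco and Y. Huang. A note on parameter estimation for discretely sampled SPDEs. arXiv:1710.01649.

[6] I. Cialenco and H.-J. Kim. Parameter estimation for discretely sampled stochastic heat equation driven by space-only noise. arXiv:2003.08920.

[7] I. Cialenco, H.-J. Kim and S. V. Lototsky. Statistical analysis of some evolution equations driven by space-only noise. arXiv:1904.02182.

[8] T. A. Driscoll and B. Fornberg. Interpolation in the limit of increasingly flat radial basis functions. *Comput. Math. Appl.* 43 (2002), 413–422.

[9] G. Freud. On Markov–Bernstein-type inequalities and their applications. *J. Approx. Theory* 19 (1977), 22–37.

[10] F. Hildebrandt and M. Trabs. Parameter estimation for SPDEs based on discrete observations in time and space. arXiv:1910.01004.

[11] A. T. Kalai, A. Moitra and G. Valiant. Efficiently learning mixtures of two Gaussians. *Proc. STOC* (2010), 553–562.

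[12] T. Karvonen and C. J. Oates. Why not to use the Gaussian kernel. arXiv:2608.26974.

[13] G. Pólya and G. Szegő. *Problems and Theorems in Analysis II*. Springer, 1976.

[14] E. B. Saff and V. Totik. *Logarithmic Potentials with External Fields*. Springer, 1997.

[15] C. Sturm. Mémoire sur une classe d'équations à différences partielles. *J. Math. Pures Appl.* 1 (1836), 373–444.

[16] D. Yarotsky. Univariate interpolation by exponential functions and Gaussian RBFs for generic sets of nodes. *J. Approx. Theory* 166 (2013), 163–175.

[17] *Can we see the end-of-the-world?* Preprint, arXiv:2612.22846.

[18] *Sharp Gaussian approximation on the line.* Preprint, arXiv:2612.31705.
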